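# On the Best Possible Runs of Elimination Heuristics for Finding Loop Cutsets

Claude

*Autonomous unpublished manuscript*

## Abstract

The loop cutset heuristics of Suermondt and Cooper and of Stillman repeatedly delete a node that passes an eligibility test. We ask how well they would perform if every choice among the eligible nodes were made perfectly. Suppose that each node has at most $d$ parents and $c$ children. We show that the worst ratio of the best run to the minimum loop cutset is $(1+o(1))\log_2 c$ for $d=2$, and $\Theta(c^{\log_d(d-1)})$ for $d\ge3$. We give polynomial time algorithms that obey the eligibility tests and attain these ratios. Under the Unique Games Conjecture, we show that the same expressions are the thresholds for approximating the best run.

## 1 Introduction

### 1.1 Background and Motivation

The method of conditioning [Pearl, 1988] evaluates a multiply connected belief network once for each instantiation of a *loop cutset*. Its cost is exponential in the size of that set. Two early heuristics for finding a small loop cutset are algorithm $A_1$ of [Suermondt and Cooper, 1988] and algorithm $A_2$ of [Stillman, 1990]. Each combines an *eligibility test*, which says which nodes may be deleted next, with a *selection rule*, which takes an eligible node of highest degree.

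Stillman constructed planar networks with a loop cutset of size 2 on which both heuristics choose $\Omega(n)$ nodes. In those networks the fault lies with the selection rule, since two well chosen eligible nodes would have sufficed. It is natural to ask whether this is always so. How much is lost through the eligibility test alone? And how nearly can an efficient selection rule imitate a perfect one?

### 1.2 Loop Cutsets and Runs

A *network* is a directed acyclic graph without parallel arcs. It is a *$(d,c)$-network* if every node has at most $d$ parents and at most $c$ children. We assume throughout that $d,c\ge2$.

A *loop* is a cycle of the underlying undirected graph. A node is a *sink* of a loop if both of its arcs on that loop enter it. A *loop cutset* contains, for every loop, a node of the loop that is not one of its sinks. Equivalently, removing all arcs that leave the set destroys all loops. We write $\tau$ for the minimum size of a loop cutset, and consider only networks with $\tau\ge1$.

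The *core* of a network is what remains after nodes of degree at most 1 are repeatedly pruned. The tests used by $A_1$ and $A_2$ are as follows.

- A node is *1-eligible* if at most one arc of the core enters it.
- A node is *2-eligible* if it is not a sink of any loop.

An *$i$-run* is a sequence of node deletions that leaves no loop, in which each node is $i$-eligible in the network remaining at its turn. Let $\sigma_i$ be the minimum length of an $i$-run. Deleting a node that $A_i$ would have pruned is a step that can be omitted, so $\sigma_i$ is the best that $A_i$ can do under any selection rule.

Every loop lies in the core, so every 1-run is a 2-run. The first node that a 2-run deletes from a loop is not a sink of that loop. Hence

$$\tau\le\sigma_2\le\sigma_1 .$$

### 1.3 Earlier Work

Stillman asked whether minimum loop cutsets can be approximated within a constant factor. A factor of 4 was obtained in [Bar-Yehuda et al., 1998], and a factor of 2 in [Becker and Geiger, 1994]; see also [Bafna et al., 1999]. These algorithms do not use the eligibility tests.

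Becker and Geiger attribute the weaker experimental performance of $A_1$ and $A_2$ to the tests, but do not quantify the loss. Their remark and Stillman's examples, which already use a loop to keep a desirable node ineligible, are the closest precedents for this paper. We know of no earlier study of $\sigma_1$ or $\sigma_2$.

Our hardness result starts from the theorem on maximum acyclic subgraphs in [Guruswami et al., 2008]. That theorem assumes the Unique Games Conjecture (UGC) of [Khot, 2002]. A proof of the UGC is given in the recent preprint [OpenAI, 2026]. We keep it as an explicit hypothesis, which is used only in Section 4.

### 1.4 Results to be Presented

Logarithms are to base 2 unless marked otherwise, and $\alpha=\log_d(d-1)$. The following bounds hold for both eligibility tests. All hidden constants are absolute.

| | $d=2$ | $d\ge3$ |
|---|---|---|
| Worst ratio $\sigma_i/\tau$ | between $\log c-\log\log c-O(1)$ and $\log c+4$ | between $c^\alpha/8$ and $10c^\alpha$ |
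| Length of a run found in polynomial time | at most $(\log c+2\log\log c+O(1))\,\tau$ | at most $20c^\alpha\tau$ |
| Factor within which $\sigma_i$ is hard to approximate | $\log c-O(\log\log c)$ | $\Omega(c^\alpha)$ |

We also extend Stillman's linear lower bound on planar networks from the degree rule to every selection rule. Section 2 describes our algorithms, Section 3 proves the upper and lower bounds, and Section 4 proves the hardness result.

## 2 Approximation Algorithms that Respect Eligibility

Both of our algorithms start from an ordinary loop cutset and enlarge it until it can be deleted legally. Call a set $X$ *closed* if each of its nodes has at most one parent outside $X$. If a closed set is deleted in topological order, each node is 1-eligible at its turn. The difficulty is to keep the enlargement small.

### 2.1 Dividing the Network into Trees

An *in-tree* is a tree whose arcs point toward its root. Its *leaves* are the nodes without parents. For a node $x$ of an in-tree, $T(x)$ denotes the subtree formed by $x$ and its ancestors.

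The *light subtree* of an in-tree is built from the root. Whenever a node is included, we include all of its parents except one, $x$, for which $T(x)$ has the most leaves. This is a variant of the heavy and light edges of [Sleator and Tarjan, 1983]. Define the increasing concave function

$$\varphi(x)=1+\log x\quad(d=2),\qquad\qquad \varphi(x)=\frac{(d-1)x^\alpha-1}{d-2}\quad(d\ge3).$$

**Lemma 1** *If an in-tree has $\ell$ leaves and at most $d$ parents per node, its light subtree has at most $\varphi(\ell)$ nodes.*

**Proof:** We use induction on the tree. Let the root have $p$ parents. If $p\le1$, the light subtree has $1=\varphi(1)$ node. Otherwise the $p-1$ retained branches have at most $(p-1)\ell/p$ leaves in all. By concavity, the light subtree has at most $1+(p-1)\varphi(\ell/p)$ nodes. For $d=2$ this equals $\varphi(\ell)$. For $d\ge3$,

$$(d-2)\bigl[\varphi(\ell)-1-(p-1)\varphi(\ell/p)\bigr]=(d-1)(\ell/p)^\alpha(p^\alpha-p+1)-(d-p).$$

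The concave function $p^\alpha-p+1$ equals 1 at $p=1$ and 0 at $p=d$, so it is at least $(d-p)/(d-1)$ in between. Since $\ell\ge p$, the right side is nonnegative. □

The algorithms share the following preparation.

**Step 1** Replace the network by its core $D$; a 1-run for the core is a 1-run for the original network. Using [Becker and Geiger, 1994], find a loop cutset $S$ of $D$ with at most $2\tau$ nodes. Discard its childless members, and put $k=|S|$.

**Step 2** Let $F$ be the forest obtained by removing all arcs that leave $S$. In each component of $F$ that meets $S$, choose a node of $S$ as its *anchor*. The *inner neighbor* of any other node of that component is the next node on its path to the anchor. For $s\in S$, let $T_s$ be the in-tree of those nodes whose path to the anchor begins with a directed path to $s$, including $s$ itself. Let $\ell_s$ be its number of leaves.

**Lemma 2** *Let $D$ be a $(d,c)$-network with $n$ nodes, prepared as above.*

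*(a) The trees $T_s$ are disjoint, and $s$ is the only node of $S$ in $T_s$.*

*(b) Every parent in $D$ of a node $x\in T_s$ lies in $S$, or is a parent of $x$ in $T_s$, or is the inner neighbor of $x$. The last case occurs only for $x=s$.*

*(c) $\sum_s\ell_s\le\min\{n,(2c+1)k\}$.*

**Proof:** Nodes of $S$ have no outgoing arcs in $F$. Thus, for $x\in T_s$, the first node of $S$ on the path from $x$ to the anchor is $s$. This proves (a).

A parent $z\notin S$ of $x$ is adjacent to $x$ in $F$. Either $x$ is the inner neighbor of $z$, which makes $z$ a parent of $x$ in $T_s$, or $z$ is the inner neighbor of $x$. For $x\ne s$ the inner neighbor of $x$ is a child of $x$. This proves (b).

The bound $n$ in (c) follows from (a). Next, $\ell_s-1$ is the sum of $p_x-1$ over the non-leaves $x$ of $T_s$, where $p_x$ counts the parents of $x$ in $T_s$. Every node of $T_s$ has a child in $D$, so $p_x-1\le\deg_D(x)-2$. All degrees in $D$ are at least 2, and $D$ has at most $n+ck$ arcs. Therefore

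$$\sum_s\ell_s\le k+\sum_{x\in D}(\deg_D(x)-2)\le k+2ck.\qquad\square$$

### 2.2 An Algorithm for Any Number of Parents

Algorithm $B_1$ performs Steps 1 and 2 and then one more step.

**Step 3** If $s$ is an anchor, let $X_s$ be the light subtree of $T_s$. For any other $s\in S$, let $X_s$ consist of $s$ and the light subtrees of $T(x)$ for all parents $x$ of $s$ in $T_s$. Delete $\bigcup_sX_s$ in topological order.

### 2.3 A Sharper Algorithm for Two Parents

Algorithm $B_1$ inherits a factor of 2 from Step 1. For $d=2$, algorithm $B_2$ avoids this factor. It finds a set $W\subseteq S$ of at most about $\tau$ nodes whose deletion makes the rest of $S$ cheap to delete.

After Steps 1 and 2, let $R$ be the union of the trees $T_s$. For $v\in R$, the *piece* $P(v)$ consists of the nodes whose path to the anchor first meets $R$ at $v$. The pieces are disjoint subtrees of $F$, and $P(v)\cap R=\{v\}$.

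For $W\subseteq S$, call $v\in R$ *bad for $W$* if some node of $S\setminus W$ has a child in $P(v)$. Let $\beta(W)$ be the number of such nodes, and put $q=\lceil\log c\rceil$.

**Step 3′** Choose $W\subseteq S$ to minimize $q|W|+\beta(W)$.

This is a closure problem, solvable by one minimum cut [Picard, 1976]. Join a source to each $v\in R$ with capacity 1. Join $v$ with infinite capacity to a separate copy of each $s\in S$ that has a child in $P(v)$, and join the copy of each $s$ to a terminal with capacity $q$.

Call $v\in R$ *dirty* if it is bad for $W$, or if $P(v)$ contains the inner neighbor of a node of $S$. Call $x\in R\setminus S$ *clean* if $T(x)$ contains no dirty node.

**Step 4′** For each $s\in S$, trace a path $Q_s$ backward from $s$. At the current node $x$, apply the first rule that fits.

1. If $x$ has at most one parent in $D$, stop.
2. If $x$ has a parent $s'\in S$, choose one such parent, say that $s$ *points to* $s'$, and stop.
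3. If $x$ has a clean parent $z$ in $T_s$, call the light subtree of $T(z)$ the *extension* of $s$, and stop.
4. Move to a parent $z$ of $x$ in $T_s$ for which $T(z)$ has the fewest dirty nodes. Such a parent exists by Lemma 2(b).

**Step 5′** From each $w\in W$, follow the pointers until they end. They do end, since they lead to proper ancestors. Let $X$ contain $Q_s$ for every $s$ visited, including $w$, together with the extension of the last node of each chain if it has one. Delete $X$ in topological order. Then delete the remaining nodes of $\bigcup_sQ_s$ in topological order.

Both algorithms take polynomial time.

## 3 Performance of the Algorithms and of the Best Runs

We first bound the runs produced by $B_1$ and $B_2$. We then show that no selection rule has a substantially better guarantee.

**Theorem 1** *Every $(d,c)$-network with $n$ nodes satisfies*

$$\sigma_1\le\tau\,\varphi\bigl(\min\{4c+2,\;2n/\tau\}\bigr).$$

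*Algorithm $B_1$ returns a 1-run of length at most $2\varphi(4c+2)\,\tau$. Here $\varphi(4c+2)$ is at most $\log c+4$ for $d=2$, and at most $10c^\alpha$ for $d\ge3$.*

**Proof:** The set $\bigcup_sX_s$ contains $S$, and it is closed by Lemma 2(b). Deleting it is therefore a 1-run.

We claim that $|X_s|\le\varphi(2\ell_s)$. This is immediate from Lemma 1 if $s$ is an anchor or has no parent in $T_s$. Otherwise the inner neighbor of $s$ is one of its parents, so $s$ has at most $d-1$ parents in $T_s$. Attach to $s$ a second copy of its branch with the most leaves. The new tree has at most $2\ell_s$ leaves and has $X_s$ as a light subtree, which proves the claim.

By concavity and Lemma 2(c), the run has length at most $k\varphi(\min\{4c+2,2n/k\})$. This gives the bound for $B_1$. Taking a minimum loop cutset for $S$ gives the bound for $\sigma_1$. The numerical estimates follow from $4c+2\le5c$ and, for $d\ge3$, from $\varphi(x)\le2x^\alpha$. □

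**Theorem 2** *On a $(2,c)$-network, algorithm $B_2$ returns a 1-run of length at most $(\log c+2\log\log c+O(1))\,\tau$.*

**Proof:** The proof has four parts.

*The set $W$ is small and few nodes are dirty.* Let $S^*$ be a minimum loop cutset. We bound $\beta(S\cap S^*)$. At most $\tau$ pieces meet $S^*$. For each bad node $v$ whose piece avoids $S^*$, choose an arc $e_v$ from $S\setminus S^*$ into $P(v)$. These arcs are distinct and lie outside $F$.

The trees $T_s$, together with the pieces of these nodes $v$, form a forest with $k$ components. Remove from it all arcs leaving $S^*$. Only arcs of the trees $T_s$ are affected, at most one for each node of $S^*$. Hence at most $k+\tau$ components result. Adding all the arcs $e_v$ creates no loop, because no arc leaving $S^*$ is present. There are therefore at most $k+\tau$ such arcs, and

$$\beta(S\cap S^*)\le k+2\tau\le4\tau.$$

By the choice of $W$, we have $q|W|+\beta(W)\le(q+4)\tau$. Writing $b_s$ for the number of dirty nodes in $T_s$, we obtain

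$$|W|\le(1+4/q)\tau,\qquad\sum_sb_s\le\beta(W)+k\le(q+6)\tau.\tag{1}$$

*Once $W$ is deleted, no clean node is in the core.* Let $x$ be clean, and let $U$ be the union of the pieces $P(v)$ with $v\in T(x)$. Then $U$ is a subtree of $F$ disjoint from $S$, and every node of $U$ other than $x$ has its inner neighbor in $U$.

Conversely, suppose that the inner neighbor of a node $z$ lies in $P(v)$, where $v\in T(x)$. Since $v$ is not dirty, $z\notin S$. If $z\notin R$, then $z\in P(v)$. If $z\in R\setminus S$, its inner neighbor is its child in its own tree. That child must be $v$, so $z\in T(x)$. In either case $z\in U$.

Thus only one arc of $F$ joins $U$ to the rest of the network. Any arc outside $F$ that touches $U$ comes from $S$, and in fact from $W$, since no node of $T(x)$ is bad. After $W$ is deleted, $U$ is a tree attached by at most one arc, so pruning removes all of it.

*The output is a 1-run.* The set $X$ contains $W$, and we check that it is closed. On a path $Q_s$ placed in $X$, every node but the last has one of its two parents on the path. The last node has at most one parent, or has a parent in $X$ supplied by the pointer or the extension. For a node of an extension, all parents in $S$ belong to $W$, and at most one other parent is omitted. The deletion of $X$ is therefore legal.

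Now consider a node deleted after $X$. If it has two parents, then one of them either lies in $\bigcup_sQ_s$ and has already been deleted, or is clean and lies outside the core. So this node is also 1-eligible. At the end all of $S$ is gone, and no loop remains.

*The length of the run.* Each move along $Q_s$ after the first at least halves the number of dirty nodes in the current subtree, and that number stays positive. Hence $|Q_s|\le2+\log(1+b_s)$. Using (1) and the inequality $\log y\le\log q+y/q$, we get

$$\sum_s|Q_s|\le k(2+\log q)+\frac{k+\sum_sb_s}{q}\le(2\log q+O(1))\,\tau.$$

At most $|W|$ extensions are used. By Lemma 1, the extension of $s$ has at most $1+\log\ell_s\le1+\log c+\ell_s/c$ nodes. By (1) and Lemma 2(c), their total size is at most

$$(1+4/q)(1+\log c)\,\tau+5\tau=(\log c+O(1))\,\tau.\qquad\square$$

All of our lower bounds use one construction. Fix $d$ and an integer $M\ge2$. Let $j\ge0$ be the largest integer with $2d^j\le M$, and put $p=\min\{d,\lfloor M/d^j\rfloor\}\ge2$. Let $T$ be the in-tree whose root has $p$ parents, each the root of a complete $d$-ary in-tree of height $j$. It has $pd^j\in[M/2,M]$ leaves and fewer than $2M$ nodes. Put

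$$C_0=1,\qquad C_h=1+(d-1)C_{h-1},\qquad L=(p-1)C_j.$$

For $d=2$ we have $L=\lfloor\log M\rfloor$, and for $d=M$ we have $L=M-1$. For every $d\ge3$,

$$L\ge\tfrac p2(d^j)^\alpha\ge\tfrac12(pd^j)^\alpha\ge M^\alpha/4.$$

Given a directed graph $G$ without self-loops, build a network $D(G)$ as follows. For each vertex $u$, take a copy $T^u$ of $T$ and call its root the *hub* $u$. For each arc $u\to v$ of $G$ and each leaf $y$ of $T^u$, add a childless *connector* whose parents are $y$ and the hub $v$. The *gadget* of $u$ consists of $T^u$ and the connectors of its leaves. The gadgets are disjoint, and $D(G)$ is acyclic even when $G$ is not.

**Lemma 3** *Let $G$ have $N$ vertices and in- and out-degrees at most $\Delta$, where $\Delta\ge1$. Let $f$ be the least number of vertices meeting all its directed cycles. Then $D(G)$ is a $(d,M\Delta)$-network with*

$$\tau\le N,\qquad Lf\le\sigma_2\le\sigma_1\le N+2Mf.$$

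**Proof:** A hub has at most $M\Delta$ children, and any other node has at most $\Delta+1$. Removing the arcs that leave the hubs separates the gadgets, which are trees. So $\tau\le N$.

For the upper bound, let $Z$ be a set of $f$ vertices meeting all directed cycles. Delete the trees $T^u$ with $u\in Z$, which form a closed set. Then delete the other hubs, each after all its out-neighbors in $G$. When the turn of $u$ comes, the rest of its gadget consists of trees attached only to $u$, each by a single arc. These lie outside the core, so $u$ is 1-eligible.

For the lower bound, fix a 2-run and an arc $u\to v$ of $G$. We consider only moments at which the hub $v$ is present. Call $x\in T^u$ *live* if, for some leaf $y$, a directed path from $y$ to $x$ and the connector of $y$ and $v$ are entirely present. A present node with two live parents is the sink of a loop through $v$, and so cannot be deleted.

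We claim that if a node $x\ne u$ of height $h$ is not live, then at least $C_h$ nodes have been deleted from $T(x)$ and the connectors of its leaves. This is clear for $h=0$. Let $h>0$.

- If $x$ is present, none of its $d$ parents is live. This accounts for $dC_{h-1}\ge C_h$ deletions.
- If $x$ was deleted, at least $d-1$ of its parents were not live just before that. This accounts for $1+(d-1)C_{h-1}=C_h$ deletions.

The claim follows.

Suppose that $u$ is deleted while $v$ is present, or that both survive the run. Just before that deletion, or at the end of the run, $u$ has at most one live parent. By the claim, at least $(p-1)C_j=L$ nodes of its gadget have been deleted.

Call a vertex *cheap* if the run deletes fewer than $L$ nodes of its gadget. We have shown that every out-neighbor of a cheap vertex $u$ is deleted while $u$ is still present. So no directed cycle consists of cheap vertices. At least $f$ vertices are therefore not cheap, and the run has length at least $Lf$. □

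**Theorem 3** *(a) For all $d,M\ge2$, there is a planar network with at most $6M$ nodes and at most $d$ parents per node for which $\tau\le2$ and $\sigma_2\ge L$.*

*(b) There are $(d,c)$-networks for which $\sigma_2/\tau$ is at least $\log c-\log\log c-O(1)$ when $d=2$, and at least $c^\alpha/8$ when $d\ge3$.*

**Proof:** For (a), let $G$ be a directed cycle of length 2, so that $N=2$ and $f=\Delta=1$. Each gadget, together with the other hub, is a tree whose leaves are joined through connectors to one further node. The two gadgets can be drawn side by side between the hubs, so $D(G)$ is planar. Taking $M=c$ also proves (b) for $d\ge3$.

For $d=2$ we may assume that $c$ is large. Let $G$ be the complete directed graph on $q+1$ vertices, where $q=\lceil\log c\rceil$, and take $M=\lfloor c/q\rfloor$. Then $f=\Delta=q$, and

$$\sigma_2/\tau\ge\frac q{q+1}\lfloor\log M\rfloor\ge\log c-\log\log c-O(1).\qquad\square$$

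Thus, on planar networks with $n$ nodes and $\tau\le2$, a perfect selection rule may need $\Omega(\log n)$ nodes with two parents, $\Omega(n^\alpha)$ with $d\ge3$ parents, and $\Omega(n)$ with no bound on the parents. Theorem 1 shows that these orders are exact.

The step from two parents to three matters for conditioning. With binary variables and two parents, the best run never needs more than $(8c+4)^\tau$ instantiations. With three parents it may need $2^{\Omega(n^{0.63})}$ where four would suffice.

The two tests can also be far apart from one another.

**Theorem 4** *For all $d,M\ge2$, there is a $(d,M)$-network with $\sigma_2=1$ and $\sigma_1\ge L$.*

**Proof:** Take one copy of $T$, and give each leaf a connector whose other parent is the root $u$. Deleting $u$ leaves a forest in which the parents of $u$ lie in different components. So $u$ alone is a 2-run.

For a 1-run, the claim in the proof of Lemma 3 holds with $v=u$. The arc to $u$ from any live parent lies on a loop, and hence in the core. So $u$ has at most one live parent when it is deleted, or at the end if it survives. This again requires $L$ deletions. □

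## 4 Hardness Results

Since $\tau\le\sigma_i$, the guarantees of $B_1$ and $B_2$ also hold relative to the best run. One might hope to do much better relative to the best run, which is itself hampered by the test. The next theorem shows that this is impossible.

**Theorem 5** *Assume the UGC. There are absolute constants $K$ and $c_0$ with the following property. For all fixed $d\ge2$, $c\ge c_0$ and $i\in\{1,2\}$, it is NP-hard to approximate $\sigma_i$ on $(d,c)$-networks within a factor of $\log c-K\log\log c$ when $d=2$, or $c^\alpha/K$ when $d\ge3$.*

Let $a(G)$ be the largest fraction of the vertices of a directed graph $G$ that induces an acyclic subgraph. Under the UGC, it is hard to tell whether $a(G)$ is near 1 or near 0 [Svensson, 2012]. We need this gap with a degree bound that does not depend on how near to 1 the first case is.

**Lemma 4** *Assume the UGC. There is an absolute constant $b$ such that, for all fixed $0<\delta\le1/2$ and $0<\varepsilon<1/2$, it is NP-hard to distinguish $a(G)\ge1-\varepsilon$ from $a(G)\le\delta$, even when $G$ has no self-loops and has in- and out-degrees at most $\delta^{-b}$.*

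**Proof:** We use two known facts.

First, under the UGC and for every fixed small $\gamma>0$, it is NP-hard to distinguish arc-weighted directed graphs having an acyclic subgraph of relative weight at least $1-\gamma$ from those having none of relative weight above $1/2+\gamma$ [Guruswami et al., 2008]. Self-loops can be dropped, since they either weigh at most $\gamma$ or decide the instance. Rounding the weights gives a multigraph $H$ with $m$ arcs. After adjusting $\gamma$, the two cases are that some acyclic subgraph has at least $(1-\gamma)m$ arcs, and that none has more than $5m/8$.

Second, an *$\eta$-disperser* is a bipartite graph with $n$ vertices on each side, in which any two sets of more than $\eta n$ vertices on opposite sides are joined by an edge. For all $n$ and fixed $\eta\le1/2$, one of degree $\eta^{-O(1)}$ can be built in polynomial time. Take a constant degree expander on $n$ vertices [Alon, 2021], and raise it to a power whose nontrivial normalized eigenvalues have absolute value at most $\eta$. The expander mixing lemma gives the required property. For bounded $n$, use a complete bipartite graph.

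We sparsify two standard constructions with dispersers, the line digraph and the lexicographic product. The second step is in the spirit of [Alon et al., 1995].

*Reducing the degree.* The vertices of $G_1$ are the arcs of $H$. For a vertex $v$ of $H$, let $n_v$ be the larger of its in- and out-degrees. Place the arcs entering $v$ on the left, and the arcs leaving $v$ on the right, of a $\frac1{32}$-disperser with $n_v$ positions per side. Each edge between occupied positions becomes an arc of $G_1$, directed from left to right.

The degrees of $G_1$ are bounded by an absolute constant. A directed cycle of $G_1$ is a closed walk in $H$, so $a(G_1)\ge1-\gamma$ in the first case.

In the second case, take an acyclic set $A$ of $G_1$ and order it topologically. For each $v$, mark the last $\lfloor n_v/32\rfloor$ members of $A$ that enter $v$ and the first $\lfloor n_v/32\rfloor$ that leave $v$, marking all if there are fewer. Since $\sum_vn_v\le2m$, at most $m/8$ members are marked.

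An unmarked $e$ entering $v$ precedes every unmarked $e'$ leaving $v$. Otherwise the entering arcs from $e$ onward, and the leaving arcs up to $e'$, would each number more than $n_v/32$, and the disperser would supply a backward arc. Hence the unmarked members of $A$ form an acyclic subgraph of $H$. It follows that $a(G_1)\le5/8+1/8=3/4$.

*Widening the gap.* Put $\eta=\delta/16$. To form $G_{r+1}$, replace each vertex of $G_1$ by a copy of $G_r$. Replace each arc $u\to v$ of $G_1$ by an $\eta$-disperser directed from the copy at $u$ to the copy at $v$. A product of acyclic sets is acyclic, so $a(G_{r+1})\ge a(G_1)a(G_r)$.

Conversely, order an acyclic set $A$ of $G_{r+1}$ topologically. Call $u$ *heavy* if $A$ contains more than a $2\eta$ fraction of the copy at $u$. For heavy $u$, let $\theta_u$ be the position of a median member of $A$ in that copy.

If $u\to v$ joins heavy vertices, the disperser has an arc from a member of $A$ at or after $\theta_u$ to one at or before $\theta_v$. So $\theta_u<\theta_v$, and the heavy vertices are acyclic in $G_1$. Therefore

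$$a(G_{r+1})\le a(G_1)a(G_r)+2\eta.$$

Take $t=\lceil\log_{4/3}(2/\delta)\rceil$ and $\gamma=\varepsilon/t$. In the first case $a(G_t)\ge1-\varepsilon$. In the second, $a(G_t)\le(3/4)^t+8\eta\le\delta$. The graph $G_t$ has $m^t$ vertices and no self-loops. Its degrees are at most $t\eta^{-O(1)}\le\delta^{-b}$. □

**Proof of Theorem 5:** Put $\delta=1/\lceil\log c\rceil$ if $d=2$, and $\delta=1/2$ otherwise. Let

$$\Delta=\lceil\delta^{-b}\rceil,\qquad M=\lfloor c/\Delta\rfloor,\qquad\varepsilon=1/c^2.$$

For $c_0$ large enough, $M\ge2$. Given an $N$-vertex instance $G$ of Lemma 4, construct the $(d,c)$-network $D(G)$. We have $f=(1-a(G))N$, so Lemma 3 gives

$$\sigma_i\le(1+2/c)N\quad\text{in the first case},\qquad\sigma_i\ge(1-\delta)LN\quad\text{in the second}.$$

For $d=2$, we have $L=\log c-O(\log\log c)$, and the ratio of the two bounds has the same form. For $d\ge3$, $\Delta$ is an absolute constant, and $L\ge M^\alpha/4$ makes the ratio $\Omega(c^\alpha)$. □

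## 5 Conclusions and Future Work

We have separated the cost of the eligibility tests in $A_1$ and $A_2$ from the cost of choosing greedily. The tests alone lose a factor that is logarithmic in the number of children when nodes have two parents, and polynomial when they have more. Under the UGC, the same factor measures how hard the best run is to approximate. Stillman's question about constant factor approximation has a positive answer for loop cutsets in general. For the cutsets that his scheme can produce, the answer is negative, whether they are compared with the minimum loop cutset or (assuming the UGC and $P\ne NP$) with the best run.

Our lower bounds concern the heuristics as they were defined, with no final phase that discards redundant nodes. We have not determined the second order terms for $d=2$ or the leading constants for $d\ge3$. It also remains to find the typical value of $\sigma_i/\tau$ on the random networks used in [Stillman, 1990].
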